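# Payoff-Based Learning in Small-Influence Convex Games of Bounded Rank in Time Independent of the Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz convex games with $N$ players, in which each player affects the cost of every other player by $O(1/N)$ and observes only its own, possibly noisy, cost. No monotonicity, potential or symmetry is assumed. We give a payoff-based algorithm for players who know a bound on the approximate rank of the game and share a random schedule drawn before play. After a number of rounds that depends on the rank, the accuracy $\varepsilon$ and the dimension of the actions, but not on $N$, each player holds an $\varepsilon$-best response with probability at least $1-\varepsilon$. The result covers games on arbitrary unknown dense networks and markets with an unknown Lipschitz price function. Exponential dependence on the rank is unavoidable. For a family of aggregators, all the associated games can be learned in time independent of $N$ if and only if the sets of aggregates are uniformly totally bounded.

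**Keywords:** large games, network games, aggregative games, payoff-based algorithm

## 1. Introduction

Electricity markets, traffic systems and social networks couple the decisions of very many agents. Often an agent knows neither the form of its cost nor which other agents affect it. It can only try an action and see what it pays. Learning rules that use no other feedback are called *payoff-based*. This paper asks when such rules can reach equilibrium in a time that does not grow with the population.

Tatarenko and Kamgarpour (2016) proposed a payoff-based rule for convex games with a pseudo-monotone game mapping. They tested it on a market whose data had to satisfy a semidefiniteness condition. The rule was markedly slower with 100 users than with 10, and they left the dependence on the number of agents open. Later work gave convergence results and rates under monotonicity (Bravo et al., 2018; Tatarenko and Kamgarpour, 2019; Drusvyatskiy et al., 2022). Without monotonicity, randomized search finds approximate equilibria in broad classes of finite games (Foster and Young, 2006; Germano and Lugosi, 2007; Young, 2009). In general games, however, the number of payoff queries must be exponential in $N$ (Babichenko, 2016; Rubinstein, 2016).

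In most large applications each player has a small influence on each other player (Azrieli and Shmaya, 2013). Dense network games (Parise and Ozdaglar, 2023) are a leading example. Kearns and Mansour (2002) gave polynomial-time algorithms for games with a scalar aggregate. Kash et al. (2009) obtained a learning time that does not increase with $N$ in anonymous games whose best-reply dynamics converge. Arieli and Young (2016) obtained such a time in weakly acyclic population games with aggregate shocks. Yardim et al. (2025) treat bandit feedback in monotone mean-field games with a common payoff. For arbitrary two-action games with influence $1/N$, Goldberg et al. (2016) reach regret close to $1/8$ in $O(\log N)$ rounds. The lower bound of Goldberg and Katzman (2021) for Nash equilibria does not grow with $N$ at this level of influence and a fixed accuracy.

We remove the conditions on incentives and on symmetry. In their place we use the *approximate rank* of the game, which is the dimension needed to describe the cost functions that the players can face. For Lipschitz convex games with small influence we prove the following.

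1. Players who know a bound $r$ on the rank and share a random schedule learn an approximate equilibrium in $\exp(O(r^2\log 2r))$ rounds, for fixed accuracy and action dimension, whatever $N$ is (Theorem 1). The rank is bounded for dense network games and for markets with a fixed number of prices (Section 5).
2. For aggregative games, we determine exactly which families of aggregators allow a learning time independent of $N$. The answer is the same for isolated players as for a coordinator who sees all costs (Theorem 2).
3. Even a coordinator needs $\exp(\Omega(r))$ rounds in the worst case. Under small influence alone, it needs $\exp(\Omega(N))$ rounds (Theorem 3).
4. Without shared randomness, a time-averaged guarantee independent of $N$ still holds. A guarantee at a prescribed round can then require $\Omega(\log N)$ noisy rounds (Corollary 1 and Proposition 1).

The main difficulty is that the low-dimensional structure is hidden, so the players have no common coordinates in which to search. They build such coordinates by responding to common linear combinations of their own past observations. To bound the length of this construction we borrow the determinant argument used for linear bandits (Dani et al., 2008). The rule by which players stop searching descends from regret testing and trial-and-error learning. The hard games adapt fixed-point constructions of Lin and Sternfeld (1985) and Hirsch et al. (1989).

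Section 2 sets up the problem. Section 3 presents the algorithm and proves the main result. Section 4 contains the lower bounds, Section 5 the applications, and Section 6 concludes.

**Notations and basic definitions.** We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$, entrywise for vectors. The Euclidean inner product is $(\cdot,\cdot)$, and $\mathrm{Proj}_I$ is the projection on an interval $I$. A joint action is $a=[a^1,\dots,a^N]$, and $a^{-i}$ omits player $i$. The mean distance between joint actions is
$$\Delta(a,\bar a)=\frac1N\sum_{j=1}^N\|a^j-\bar a^j\|.$$
We use the *volume bound*: a subset of a ball of radius $\varrho$ in a $k$-dimensional normed space is covered by at most $(1+2\varrho/\delta)^k$ open balls of radius $\delta$ centered in the subset.

## 2. Problem Formulation

### 2.1 Learning Nash Equilibria in Large Games

Let $\Gamma(N,\{A_i\},\{J_i\})$ be a game with action sets $A_i\subset\mathbb R^d$, joint action set $A=A_1\times\dots\times A_N$ and costs $J_i:A\to\mathbb R$.

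**Assumption 1.** Each $A_i$ is convex and compact, contains the origin and has diameter at most one. Each $J_i$ is convex in $a^i$ and takes values in $[-1,1]$.

**Assumption 2** (small influence). For all $i\in[N]$ and $a,\bar a\in A$,
$$|J_i(a)-J_i(\bar a)|\le\|a^i-\bar a^i\|+\frac1N\sum_{j\ne i}\|a^j-\bar a^j\|.$$

**Assumption 3.** If $x(t)\in A$ is played in round $t$, player $i$ observes $\hat J_i(t)=J_i(x(t))+\xi_i(t)$. The vectors $\xi(t)$ are independent and identically distributed, and are independent of all random draws of the algorithm. Moreover, $\mathbb E e^{z\xi_i(t)}\le e^{z^2/2}$ for all $z\in\mathbb R$.

The unit constants are a normalization. Other bounds independent of $N$ reduce to these by shifting and scaling. Exact observation of costs is included.

**Definition 1.** The *regret* of player $i$ at $a\in A$ is
$$g_i(a)=J_i(a)-\min_{b\in A_i}J_i(b,a^{-i})\in[0,1].$$
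The *mean regret* is $g(a)=\frac1N\sum_i g_i(a)$. The Nash equilibria are the zeros of $g$.

In a *payoff-based algorithm*, player $i$ chooses its action from the round number, its set $A_i$, its own past actions and observed costs, private random draws, and a *schedule*. The schedule is a list of numbers common to all players. It is drawn before play, and its law depends only on the parameters of the algorithm. It plays the role of the common step-size sequence in gradient schemes. No messages are exchanged.

### 2.2 Approximate Rank and Aggregative Games

At a joint action $a$, the players face the functions
$$U(a)=\big[J_1(\cdot,a^{-1}),\dots,J_N(\cdot,a^{-N})\big]\in\prod_{i=1}^N C(A_i).$$
We equip this space with the norm $\big(\frac1N\sum_i\|f_i\|_\infty^2\big)^{1/2}$.

**Definition 2.** The *$\delta$-rank* of $\Gamma$, written $\mathrm{rank}_\delta\Gamma$, is the least dimension of a linear subspace that is within distance $\delta$ of $U(a)$ for every $a\in A$.

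Thus the rank is the inverse of the Kolmogorov width of $U(A)$. The players do not know the subspace.

**Definition 3.** An *aggregator* consists of action sets as in Assumption 1, a normed space $X$, and linear maps $\Phi_j:\mathbb R^d\to X$ of norm at most one. We put
$$\sigma(a)=\frac1N\sum_j\Phi_ja^j,\qquad \sigma_{-i}(a)=\frac1N\sum_{j\ne i}\Phi_ja^j.$$
A game is *$\sigma$-aggregative* if it satisfies Assumption 1 and $J_i(a)=c_i(a^i,\sigma_{-i}(a))$, where each $c_i:A_i\times X\to\mathbb R$ is 1-Lipschitz in each argument.

Such games satisfy Assumption 2, and $\|\sigma(a)-\sigma_{-i}(a)\|\le1/N$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1]$.*

*(a) We have $\mathrm{rank}_\delta\Gamma\le N(3/\delta)^d$.*

*(b) If $\Gamma$ is $\sigma$-aggregative and $\sigma(A)$ is covered by $n$ balls of radius $\delta/2$, then $\mathrm{rank}_\delta\Gamma\le\max\{n,(3/\delta)^{d+1}\}$.*

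*Proof.* (a) Cover $A_i$ by at most $(3/\delta)^d$ open balls of radius $\delta$ with centers $b_k\in A_i$. Take a subordinate continuous partition of unity $\{\psi_k\}$. Every 1-Lipschitz function $f$ is within $\delta$ of $\sum_kf(b_k)\psi_k$.

(b) If $N<2/\delta$, use (a). Otherwise, $U(a)$ is within $\delta/2+1/N\le\delta$ of $[c_i(\cdot,s)]_{i=1}^N$ for one of the $n$ centers $s$. ∎

## 3. Solution Approach

### 3.1 Payoff-Based Algorithm

The inputs are the dimension $d$, an accuracy $\varepsilon\in(0,1)$ and an integer $r\ge1$. The parameters of the search are
$$\alpha=\frac\varepsilon8,\quad \delta=\Big(\frac{\varepsilon}{100}\Big)^{2d+4},\quad m=\lfloor(3/\alpha)^d\rfloor,\quad L=\frac m\alpha,\quad R=4\delta^{-1/3},$$
$$\nu=\frac{\delta}{6rL},\qquad \mathcal C=\nu\mathbb Z\cap[-R,R],\qquad p=|\mathcal C|^{-18r^2}.$$
The parameters of the stopping rule and of the measurements are then
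$$S=\Big\lceil\frac2{p\alpha}\Big\rceil,\quad \kappa=\frac\alpha{8S},\quad H=\Big\lceil\frac2{p\kappa}\Big\rceil,\quad M=SH(3r+1)+1,\quad \omega=\frac\kappa M,$$
$$\tau=\Big\lceil 64(m+1)^2\kappa^{-4}\log\frac{2(m+1)}{\omega^2}\Big\rceil.$$
None of these depends on $N$.

**Responses.** Player $i$ fixes points $b^i_1,\dots,b^i_m\in A_i$, with repetitions if needed, such that every point of $A_i$ is within $\alpha$ of one of them. Its logit response to a vector $z\in\mathbb R^m$ is
$$B_i(z)=\frac{\sum_ke^{-\beta z_k}b^i_k}{\sum_ke^{-\beta z_k}}\in A_i,\qquad\beta=\frac{\log m}{\alpha}.$$

**Measurements.** A *measurement at $y\in A$* lasts $\tau$ rounds. It is a sampling scheme of the kind used by Goldberg et al. (2016). Put $b^i_0=y^i$ and $q=\kappa/(2m+2)$. In each round, player $i$ privately draws at most one label, choosing each $k\in\{0,\dots,m\}$ with probability $q$. It plays $b^i_k$ if it draws $k$, and plays $y^i$ if it draws no label. At the end it computes
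$$v^i_k=\mathrm{Proj}_{[-1,1]}\Big[\frac1{q\tau}\sum_{t:\ \text{label }k}\hat J_i(t)\Big],\qquad k=0,\dots,m.$$
Its *measured vector* is $v^i=[v^i_1,\dots,v^i_m]$. Its *measured regret* is $\hat g_i=v^i_0-\min_{k\ge1}v^i_k$.

**Trials.** Each player keeps a base action $\mu^i$, initially $0$, and is either *active* or *passive*. In a trial, the schedule supplies a length $\ell$, uniform on $[3r]$, and coefficients $c_{kj}$, uniform on $\mathcal C$. All entries of the schedule are independent.

1. For $k=1,\dots,\ell$, player $i$ forms
$$z^i(k)=\sum_{j<k}c_{kj}\,v^i(j),\qquad y^i(k)=\begin{cases}B_i(z^i(k)),&i\text{ active},\\ \mu^i,&i\text{ passive}.\end{cases}$$
A measurement at $y(k)$ then gives it the vector $v^i(k)$.
2. Each active player replaces $\mu^i$ by $B_i(v^i(\ell))$.
3. A measurement is made at the new base $\mu$. Each passive player whose measured regret exceeds the current threshold becomes active.

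**Stages.** The algorithm runs stages $s=1,\dots,S$. At the start of stage $s$ all players become passive, and the threshold is set to
$$\theta_s=4\alpha+8\kappa s\le5\alpha.$$
The stage consists of $H_s$ trials, where $H_s$ is supplied by the schedule and is uniform on $[H]$.

After stage $S$, a final measurement is made at $\mu$. Player $i$ sets $\hat a^i=B_i(v^i)$ if $\hat g_i>6\alpha$, and $\hat a^i=\mu^i$ otherwise. It plays $\hat a^i$ from then on. Every action played by the algorithm is feasible.

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\varepsilon\in(0,1)$, $\delta=(\varepsilon/100)^{2d+4}$, and let $r\ge1$ be an integer with $\mathrm{rank}_\delta\Gamma\le r$. Then the algorithm ends within*
$$T=M\tau\le(r/\delta)^{Cr^2}$$
*rounds, where $C$ is an absolute constant, and*
$$\Pr\{g_i(\hat a)>\varepsilon\}\le\varepsilon\qquad\text{for every }i\in[N].\tag{1}$$
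*If the players know $N$ and lengthen the final measurement, then $\Pr\{\max_ig_i(\hat a)>\varepsilon\}\le\varepsilon$ after $O(T\log 2N)$ rounds.*

A common clock can replace the shared randomness when performance is averaged over time.

**Corollary 1.** *Under the assumptions of Theorem 1, there are a payoff-based algorithm with a deterministic schedule and a number $T'$, both depending only on $(\varepsilon,d,r)$, such that*
$$\frac1t\sum_{k=1}^t\mathbb E\,g_i(x(k))\le4\varepsilon\qquad\text{for all }i\in[N],\ t\ge T'.$$

*Proof.* The schedule is uniform on a finite set that depends only on $(\varepsilon,d,r)$. Cycle through this set. For each schedule, restart the algorithm and give it a block of $T\lceil1/\varepsilon\rceil$ rounds. By (1), $\mathbb Eg_i(\hat a)\le2\varepsilon$, so the expected regret averaged over one cycle is at most $3\varepsilon$. Let $T'$ be the length of $\lceil1/\varepsilon\rceil$ cycles. For $t\ge T'$, an incomplete cycle adds at most $\varepsilon$. ∎

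### 3.2 Proof of Main Result (Theorem 1)

The proof has three parts. We first bound the measurement errors. We then show that, with probability at least $p$, a trial brings the active players to an approximate equilibrium among themselves. Finally, we show that some stage is likely to end with almost all players satisfied, and that later stages do not undo this.

Let $u^i(a)=[J_i(b^i_k,a^{-i})]_{k=1}^m$ and $\tilde g_i(a)=J_i(a)-\min_ku^i_k(a)$. Assumption 2 gives $\tilde g_i\le g_i\le\tilde g_i+\alpha$, and
$$\|u^i(a)-u^i(\bar a)\|_\infty\le\Delta(a,\bar a),\qquad |\tilde g_i(a)-\tilde g_i(\bar a)|\le2\Delta(a,\bar a)\ \text{ if }a^i=\bar a^i.\tag{2}$$

We need two properties of the responses:
$$\|B_i(z)-B_i(\bar z)\|\le\beta\|z-\bar z\|_\infty,\tag{3}$$
$$g_i(a)\le2\alpha+2\|z-u^i(a)\|_\infty\quad\text{if }a^i=B_i(z).\tag{4}$$
Let $w$ be the vector of logit weights. Its derivative in a direction $h$ has $\ell_1$-norm $\beta\sum_kw_k|h_k-(w,h)|\le\beta\|h\|_\infty$, which gives (3). Convexity gives $J_i(a)\le(w,u^i(a))$. The entropy of $w$ is at most $\log m$, so $(w,z)\le\min_kz_k+\alpha$. Together these give (4).

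On $\mathbb R^{Nm}$ we use the inner product $\langle u,\bar u\rangle=(u,\bar u)/(Nm)$ and its norm $|\cdot|$. By restricting functions to the points $b^i_k$, we obtain a subspace $\mathcal V\subset\mathbb R^{Nm}$ of dimension at most $r$ that is within $\delta$ of every $u(a)$.

Say that player $i$ *errs* in a measurement at $y$ if $|v^i_k-J_i(b^i_k,y^{-i})|>\kappa$ for some $k\in\{0,\dots,m\}$. If it does not err, its measured regret is within $2\kappa$ of $\tilde g_i(y)$. Call a measurement *sound* if at most $\omega N$ players err.

**Lemma 2.** *Given the past, each player errs with probability at most $\omega^2$, and the measurement is sound with probability at least $1-\omega$. A sound measurement at $y$ satisfies $|v-u(y)|\le\delta/2$.*

*Proof.* Before projection, $v^i_k$ is the average of $\tau$ independent copies of $Z=q^{-1}\mathbf 1\{\text{label }k\}\hat J_i$. Each other player leaves $y^j$ with probability at most $\kappa/2$, independently of the label of $i$. Hence $\mathbb EZ$ is within $\kappa/2$ of $J_i(b^i_k,y^{-i})$.

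Hoeffding's lemma and Assumption 3 give $\mathbb Ee^{z(Z-\mathbb EZ)}\le e^{z^2/q^2}$. The average therefore deviates from its mean by more than $\kappa/2$ with probability at most $2e^{-\tau\kappa^2q^2/16}\le\omega^2/(m+1)$. The projection can only reduce the error. A union bound over $k$ proves the first claim, and Markov's inequality proves the second.

For a sound measurement, $|v-u(y)|^2\le\kappa^2+4\omega$. Since $\omega\le\kappa^2/2$ and $\kappa\le p/16\le\delta/16$, this is at most $\delta^2/4$. ∎

Call a trial *successful* if $g_i\le4\alpha$ at the new base for every player $i$ that was active in the trial and did not err in the measurement at $y(\ell)$.

**Lemma 3.** *Given the past, a trial is successful with probability at least $p$.*

*Proof.* Fix the base $\mu$ and the set of active players. For $z\in\mathbb R^{Nm}$, let $Y(z)$ be the joint action in which active players use $B_i(z^i)$ and passive players use $\mu^i$. Put $F(z)=u(Y(z))$. By (2), (3) and $\beta\sqrt m\le L$,
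$$|F(z)-F(\bar z)|\le\Delta(Y(z),Y(\bar z))\le L|z-\bar z|.\tag{5}$$
The length $\ell$ only determines when the search stops. We may thus imagine that all $3r$ steps are carried out and that $\ell$ is drawn afterwards.

*A target for each step.* Before step $k$, define
$$V_kc=\sum_{j<k}c_jv(j)\quad(c\in\mathbb R^{k-1}),\qquad G_k=\delta^2I+V_kV_k^*,\qquad |v|_k=\langle v,G_k^{-1}v\rangle^{1/2}.$$
Note that $|v|_k\le|v|/\delta$. We choose a target $c^*$ with $\|c^*\|\le R$ as follows.

Call step $k$ *expanding* if $|F(V_kc)|_k>R$ for some $c$ with $\|c\|\le R$. In this case let $c^*$ be such a vector.

Otherwise call the step *closing*. For $v\in\mathbb R^{Nm}$ put $P_kv=V_k^*G_k^{-1}v$. Then $v-V_kP_kv=\delta^2G_k^{-1}v$, and so
$$\|P_kv\|^2+\delta^{-2}|v-V_kP_kv|^2=|v|_k^2.\tag{6}$$
At a closing step, (6) shows that the continuous map $c\mapsto P_kF(V_kc)$ sends the ball $\|c\|\le R$ into itself. Let $c^*$ be a fixed point, which exists by Brouwer's theorem. Using (6) again,
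$$|F(V_kc^*)-V_kc^*|\le\delta R.\tag{7}$$

Say that step $k$ *hits* if its measurement is sound and $[c_{kj}]_{j<k}$ equals $c^*$ rounded towards zero to the grid $\mathcal C$. Given the past, this has probability at least $\frac12|\mathcal C|^{-3r}$. Since $|v(j)|\le1$, a hit implies, by (5) and Lemma 2,
$$|z(k)-V_kc^*|\le3r\nu=\frac\delta{2L},\qquad|v(k)-F(V_kc^*)|\le\delta.\tag{8}$$

*Not all steps can be expanding hits.* At an expanding hit, (8) gives $|v(k)|_k>R-1$. Hence
$$\frac{\det G_{k+1}}{\det G_k}=1+|v(k)|_k^2\ge\frac{R^2}2=8\delta^{-2/3}.$$
Suppose that all $3r$ steps are expanding hits. Let $\lambda_1\ge\dots\ge\lambda_{3r}$ be the eigenvalues of the Gram matrix of $v(1),\dots,v(3r)$. Then
$$\prod_{j=1}^{3r}\big(1+\lambda_j/\delta^2\big)=\frac{\det G_{3r+1}}{\det G_1}\ge\Big(\frac{512}{\delta^2}\Big)^r.$$
On the other hand, $\sum_j\lambda_j\le3r$. Each $v(k)$ is within $2\delta$ of $\mathcal V$, so the Eckart–Young theorem gives
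$$\sum_{j>r}\lambda_j\le\sum_k\mathrm{dist}(v(k),\mathcal V)^2\le12r\delta^2.$$
By the inequality of arithmetic and geometric means, the product is at most $(1+3/\delta^2)^r\,7^{2r}\le(196/\delta^2)^r$. This is a contradiction.

*Conclusion.* Consider the event that all steps hit and $\ell$ is the first closing step. Its probability is at least $(3r)^{-1}2^{-3r}|\mathcal C|^{-9r^2}\ge p$. On this event, (7) and (8) give
$$|v(\ell)-z(\ell)|\le\delta R+2\delta\le6\delta^{2/3}.$$
The new base is $\mu'=Y(v(\ell))$, while $y(\ell)=Y(z(\ell))$. Since $\delta^{2/3}\le(\alpha/12)^{d+2}$, inequality (5) gives
$$\Delta(\mu',y(\ell))\le6L\delta^{2/3}\le\alpha/2.$$
By (2), every player that did not err satisfies $\|v^i(\ell)-u^i(\mu')\|_\infty\le\kappa+\alpha/2\le\alpha$. If this player is active, (4) gives $g_i(\mu')\le4\alpha$. ∎

The players cannot tell whether a trial was successful, and a successful trial may upset passive players. The stages deal with both problems. Call a stage *good* if its last trial is successful and activates at most $\kappa N$ new players.

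**Lemma 4.** *Given the past, a stage is good with probability at least $p/2$.*

*Proof.* Imagine that $H$ trials are run and that $H_s$ is drawn afterwards. By Lemma 3, trial number $H_s$ is successful with probability at least $p$. A player is activated at most once in a stage. Thus at most $1/\kappa$ of the $H$ trials activate more than $\kappa N$ players. The stage is good with probability at least $p-1/(\kappa H)\ge p/2$. ∎

By Lemma 4, the probability that no stage is good is at most $(1-p/2)^S\le\alpha$. There are at most $M$ measurements, so the probability that one of them is not sound is at most $M\omega=\kappa$. Suppose from now on that stage $s$ is good and that all measurements are sound.

Let $\mu^*$ be the base at the end of stage $s$. Let $W$ consist of the players who err in any measurement of the whole run, together with those activated by the last trial of stage $s$. Then $|W|\le2\kappa N$. A player outside $W$ was either active in that successful trial or passed its test. In both cases
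$$\tilde g_i(\mu^*)\le\theta_s+2\kappa.$$

We claim that no player outside $W$ becomes active after stage $s$. As long as this holds, the base satisfies $\Delta(\mu,\mu^*)\le2\kappa$ and $\mu^i=\mu^{*i}$ for $i\notin W$. At the next test, (2) gives
$$\hat g_i\le\tilde g_i(\mu^*)+4\kappa+2\kappa\le\theta_s+8\kappa\qquad(i\notin W).$$
This exceeds no later threshold, including the final threshold $6\alpha$. The claim follows by induction over the tests. Moreover, only players in $W$ move in the final step, so the last base $\mu$ satisfies $\Delta(\hat a,\mu)\le2\kappa$.

Now take any player $i$, in $W$ or not, that does not err in the final measurement. If it stays, then $\tilde g_i(\mu)\le6\alpha+2\kappa$, and (2) gives $g_i(\hat a)\le7\alpha+6\kappa\le\varepsilon$. If it moves, then (2) and (4) give $g_i(\hat a)\le2\alpha+6\kappa\le\varepsilon$. The total probability of failure is at most $\alpha+\kappa+\omega^2\le\varepsilon$. This proves (1).

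For the simultaneous guarantee, replace $\omega^2$ by $\omega^2/N$ in the length of the final measurement. Then, with probability at least $1-\omega^2$, no player errs in it.

Finally, $m$, $r$ and $1/\alpha$ are at most $|\mathcal C|$, and $|\mathcal C|\le3R/\nu\le r\delta^{-3}$. Hence $M\tau$ is bounded by a fixed power of $1/p=|\mathcal C|^{18r^2}$. This gives the bound on $T$. ∎

## 4. Limits of Learning in Large Games

### 4.1 Characterization and Lower Bound

A *centralized algorithm* chooses a joint action in each of $T$ rounds, observes the exact costs of all players, and outputs $\hat a\in A$. It may be adaptive and randomized.

**Theorem 2.** *Let $\mathcal S$ be a family of aggregators with a fixed $d$ and arbitrary numbers of players. The following are equivalent.*

*(i) For every $\delta>0$, the number of balls of radius $\delta$ needed to cover $\sigma(A)$ is bounded over $\sigma\in\mathcal S$.*

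*(ii) For every $\varepsilon\in(0,1)$ there are a number $T$ and a payoff-based algorithm, with a random schedule, that achieves (1) within $T$ rounds under Assumption 3 in every $\sigma$-aggregative game with $\sigma\in\mathcal S$.*

*(iii) For every $\varepsilon\in(0,1)$ there is a number $T$ such that, for each $\sigma\in\mathcal S$, some centralized algorithm with $T$ rounds achieves $\mathbb Eg(\hat a)\le\varepsilon$ in every $\sigma$-aggregative game.*

The algorithm in (ii) does not know the aggregator. The one in (iii) may depend on it.

**Theorem 3.** *There are absolute constants $\varepsilon_0,c_0,r_0>0$ such that the following holds for all integers $N\ge r\ge r_0$. Consider the $N$-player games with $A_i=[0,1]$ that satisfy Assumptions 1 and 2 and $\mathrm{rank}_{1/N}\Gamma\le2r+1$. A centralized algorithm that achieves $\mathbb Eg(\hat a)\le\varepsilon_0$ in all these games uses at least $e^{c_0r}$ rounds.*

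For $N\ge1/\delta$ these games have $\delta$-rank at most $2r+1$, so the time in Theorem 1 cannot be made subexponential in the rank. The case $r=N$ shows that Assumptions 1 and 2 alone allow exponential dependence on $N$.

### 4.2 Proof of Theorems 2 and 3

Both results follow from one construction. We hide a long path among the possible aggregates and arrange that all approximate equilibria lie at its end. Lin and Sternfeld (1985) used a cone over such a path to build Lipschitz maps without approximate fixed points on convex sets that are not totally bounded.

**Lemma 5.** *For every $\lambda\in(0,1]$ there are positive numbers $\varepsilon_\lambda$, $N_\lambda$ and $\Lambda$ with the following property. Let $\sigma$ be an aggregator with $N\ge N_\lambda$, and let $a_1,\dots,a_n\in A$ satisfy*
$$\Big\|\sum_kx_k\sigma(a_k)\Big\|\ge\lambda\|x\|_1\quad\text{whenever }x\in\mathbb R^n\text{ has at most four nonzero entries}.\tag{9}$$
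*Consider the $\sigma$-aggregative games of the form*
$$c_i(b,s)=\frac{\|b-w^i(s)\|^2}{2\Lambda},\qquad w:X\to\mathrm{conv}\{0,a_1,\dots,a_n\}.\tag{10}$$
*If a centralized algorithm with $T$ rounds achieves $\mathbb Eg(\hat a)\le\varepsilon_\lambda$ in all of them, then $80(T+1)^2>n$.*

*Proof.* Assume that $n\ge80(T+1)^2$. We use the $\ell_1$-norm on $\mathbb R^n$.

*Step 1: decoding the aggregate.* Let $Q$ be the set of nonnegative $x\in\mathbb R^n$ with $\|x\|_1\le1$ and at most two nonzero entries. Put $\iota(x)=\sum_kx_ka_k\in A$. We construct a $(16/\lambda)$-Lipschitz map $\Psi:X\to Q$ with
$$\Psi(\sigma(\iota(x)))=x\qquad(x\in Q).\tag{11}$$
By (9), each coordinate $x_k$ is a $(1/\lambda)$-Lipschitz function of $\sigma(\iota(x))$. By McShane's theorem, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend each coordinate to $X$ and take positive parts.

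Next, subtract the third largest entry from all entries and take positive parts again. This operation is 2-Lipschitz in $\ell_\infty$ and leaves at most two nonzero entries. It is therefore 8-Lipschitz from $\ell_\infty$ to $\ell_1$. Finally, divide by $\max\{1,\|\cdot\|_1\}$, which is 2-Lipschitz. These operations fix $Q$, so (11) holds.

*Step 2: a map that pushes along a path.* Let $\gamma:[1,n]\to Q$ be the piecewise linear curve with $\gamma(k)=e_k$, the $k$th unit vector. It satisfies
$$\min\{1,|t-\bar t|\}\le\|\gamma(t)-\gamma(\bar t)\|_1\le2\min\{1,|t-\bar t|\}.\tag{12}$$
For the first inequality, either the two supports are disjoint, or they share an index $k$ and $t-\bar t=\sum_{|j-k|\le1}(j-k)(\gamma_j(t)-\gamma_j(\bar t))$.

Let $K=\{\varrho\gamma(t):\varrho\in[0,1],\ t\in[1,n]\}\subset Q$. For nonnegative $x$ with $\|x\|_1\le1$, put
$$\Pi(x)=\Big(x-\max_{|j-k|\ge2}\min\{x_j,x_k\}\,\mathbf 1\Big)_+.$$
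This map takes values in $K$, fixes $K$, and does not enlarge supports. It is 8-Lipschitz by the argument of Step 1. For $x=\varrho\gamma(t)\in K$, define
$$l=\mathrm{Proj}_{[0,1]}[4\varrho-1],\qquad t'=\mathrm{Proj}_{[1,n]}\big[t+\mathrm{Proj}_{[-2,2]}[16\varrho-10]\big],$$
$$f(x)=\Pi\big((1-l)e_1+l\gamma(t')\big).$$

The map $f:K\to K$ is Lipschitz with an absolute constant. Indeed, $l$ is a Lipschitz function of $\varrho=\|x\|_1$ and vanishes for $\varrho\le1/4$. For $\varrho\ge1/4$, the point $\gamma(t)=x/\varrho$ is Lipschitz in $x$, and by (12) so is $\gamma(t')$.

We have $\|f(x)-x\|_1\ge1/4$ in each of the following cases.

- If $\varrho\le1/4$, or if $\varrho\le1/2$ and $t\le3$, then $f(x)=e_1$.
- If $1/4\le\varrho\le1/2$ and $t>3$, then $t'=t-2$, so $f(x)$ and $x$ have disjoint supports.
- If $1/2\le\varrho\le3/4$, then $f(x)=\gamma(t')$ has norm one.
- If $\varrho\ge3/4$ and $t\le n-2$, then $f(x)=\gamma(t+2)$ and $x$ have disjoint supports.

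Hence $\|f(x)-x\|_1<1/4$ forces $x$ to be nonzero and supported in $\{n-2,n-1,n\}$.

Define $\phi:Q\to K$ by $\phi(x)=f(y)$, where $y=\Pi((x-0.01\cdot\mathbf 1)_+)$. Suppose that $\|\phi(x)-x\|_1\le0.01$. Since $\Pi$ fixes $\phi(x)$, we get $\|f(y)-y\|_1\le8\cdot0.03<1/4$. Therefore
$$\|\phi(x)-x\|_1\le0.01\quad\Longrightarrow\quad\mathrm{supp}\,x\cap\{n-2,n-1,n\}\ne\emptyset.\tag{13}$$

*Step 3: the games.* Arrange the indices $1,\dots,n$ in a uniformly random order $\pi$, and call the place of an index in this order its *position*. Let $\phi_\pi$ be the map $\phi$ built along this order. Put
$$w(s)=\iota(\phi_\pi(\Psi(s))).$$
Let $\Lambda\ge1$, depending only on $\lambda$, be a Lipschitz constant for both $\Psi$ and $\phi_\pi\circ\Psi$. Each $w^i$ is then $\Lambda$-Lipschitz, so (10) defines a $\sigma$-aggregative game. Choose $\varepsilon_\lambda$ and $N_\lambda$ so that
$$\Lambda\big(\sqrt{4\Lambda\varepsilon_\lambda}+\Lambda/N_\lambda\big)\le0.01.$$

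In this game $g_i=J_i$. If $g(a)\le2\varepsilon_\lambda$, the Cauchy–Schwarz inequality gives
$$\Delta\big(a,w(\sigma(a))\big)\le\sqrt{4\Lambda\varepsilon_\lambda}+\Lambda/N.$$
Apply $\Psi\circ\sigma$ and use (11). We find that $x=\Psi(\sigma(a))$ satisfies $\|x-\phi_\pi(x)\|_1\le0.01$. By (13), its support contains an index in one of the last three positions.

*Step 4: the end of the path is hard to find.* Say that a joint action $a$ *probes* the at most two indices in the support of $\Psi(\sigma(a))$. Note that $\Psi$ does not depend on $\pi$. Tell the algorithm which index has position 1. After each probe, also tell it the position of the probed index and the indices at all positions within distance two of it.

This information determines all costs at $a$. Indeed, $\Lambda/N\le0.01$, so for every $i$ the vector $(\Psi(\sigma_{-i}(a))-0.01\cdot\mathbf 1)_+$ is supported on the probed indices. The map $f$ involves only position 1 and the positions within distance two of the support of its argument.

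Counting the output as a last round, there are at most $k=2(T+1)$ probes, and $n\ge20k^2$. Call a probe *fresh* if its index has not yet been revealed. Given the past, the position of a fresh probe is uniform on at least $n-5k-1$ values. Every other probe has position 1 or lies within distance two of an earlier probe. Thus a probe can reach the last three positions only if a fresh probe lands in the last $2k+3$ positions. This has probability at most
$$\frac{k(2k+3)}{n-5k-1}\le\frac5{14}.$$
By Markov's inequality, however, $g(\hat a)\le2\varepsilon_\lambda$ with probability at least $1/2$. This contradicts Step 3. ∎

*Proof of Theorem 2.* Lemma 1(b) and Theorem 1 show that (i) implies (ii). Since (1) gives $\mathbb Eg(\hat a)\le2\varepsilon$, (ii) implies (iii).

Suppose that (i) fails for some $\delta\le1$, and fix $n$. Choose $\sigma\in\mathcal S$ such that $\sigma(A)$ cannot be covered by $(1+8/\delta)^n$ balls of radius $\delta$. By the volume bound, no subspace of dimension less than $n$ is within $\delta/2$ of all of $\sigma(A)$. We can therefore pick $a_1,\dots,a_n\in A$ such that each $\sigma(a_k)$ is at distance greater than $\delta/2$ from the span of its predecessors.

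In a linear combination of these vectors with norm $h$, the last nonzero coefficient has modulus at most $2h/\delta$. Removing that term leaves a combination of norm at most $(1+2/\delta)h$. Four applications give (9) with $\lambda=(\delta/4)^4$. The vectors are linearly independent, so $Nd\ge n$, and hence $N\ge N_\lambda$ for large $n$. Since $n$ is arbitrary and $\varepsilon_\lambda$ does not depend on it, Lemma 5 shows that (iii) fails. ∎

*Proof of Theorem 3.* Split the players into $r$ groups, each of size at least $N/(2r)$. Let $X=\mathbb R^r$ with the $\ell_1$-norm, and let $\Phi_jb=b\,e_h$ for a player $j$ in group $h$.

Draw $n=\lfloor e^{r/2048}\rfloor$ independent uniform words in $\{0,1\}^r$. For an ordered choice of four of them, count the coordinates where the first is 1 and the other three are 0. By Hoeffding's inequality, the count is below $r/32$ with probability at most $e^{-r/512}$. There are fewer than $n^4$ choices, so for some list of words every count is at least $r/32$.

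Let $a_k$ be the joint action in which group $h$ plays the $h$th letter of word $k$. Among any four words, each has $r/32$ coordinates where it alone is nonzero. Thus (9) holds with $\lambda=1/64$.

In the games (10), $w^i(s)$ depends on $i$ only through its group. Hence $U(a)$ is within $1/N$ of the span of $2r+1$ elements: the function $b^2$ for all players, and the functions $b$ and $1$ on each single group. So $\mathrm{rank}_{1/N}\Gamma\le2r+1$. Lemma 5 gives $T+1>\sqrt{n/80}$ once $r$ is large enough. ∎

### 4.3 The Role of the Shared Schedule

Corollary 1 cannot be strengthened to a guarantee at a prescribed round. Let $A_i=[-\frac12,\frac12]$, let $\sigma(a)$ be the mean action, and for $\theta\in[-\frac32,\frac32]$ put
$$J_i(a)=\tfrac14\big(a^i-\psi_\theta(\sigma_{-i}(a))\big)^2,\qquad\psi_\theta(s)=\mathrm{Proj}_{[-1/2,1/2]}[2s+\theta].$$
These games satisfy Assumptions 1 and 2 and have $(1/N)$-rank at most three.

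**Proposition 1.** *Let all noise variables be independent and standard normal. Consider a payoff-based algorithm with a deterministic schedule and independent private draws. If its output after $T$ rounds satisfies $\mathbb Eg(\hat a)\le2^{-10}$ for every $\theta$, then $T>\frac12\log_2N-7$.*

*Proof.* We use a coupling as in propagation of chaos (Sznitman, 1991). Treat the output as the action of round $T+1$.

Define an auxiliary system in which the players use the same rules, but $\sigma_{-i}$ is replaced in round $t$ by a number $s_t$. This number is defined recursively as the expected mean action of the auxiliary system in round $t$. The auxiliary players are independent. Two normal laws of unit variance have total variation distance at most the difference of their means. It follows by induction that each $s_t$ is continuous in $\theta$.

Give the two systems the same private draws. In each round, couple their observations maximally, independently for each player. Let $e_t$ be the expected fraction of players whose observations have differed before round $t$. Then
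$$\mathbb E|\sigma(x(t))-s_t|\le e_t+N^{-1/2},\qquad e_{t+1}\le2e_t+2N^{-1/2},\qquad e_1=0.$$
Writing $s(\theta)=s_{T+1}$, we obtain $\mathbb E|\sigma(\hat a)-s(\theta)|\le2^{T+1}N^{-1/2}$.

Every joint action satisfies $|\sigma(a)-\psi_\theta(\sigma(a))|\le2\sqrt{g(a)}+2/N$. If $T\le\frac12\log_2N-7$, it follows that
$$|s(\theta)-\psi_\theta(s(\theta))|\le\tfrac1{16}+2^{T+3}N^{-1/2}\le\tfrac18\qquad\text{for all }\theta.\tag{14}$$
In particular, $s(-\frac32)\le-\frac38$ and $s(\frac32)\ge\frac38$. By continuity, there are $\theta_1<\theta_2$ with $s(\theta_1)=-\frac14$ and $s(\theta_2)=\frac14$. But (14) then forces $\theta_1\ge\frac18$ and $\theta_2\le-\frac18$, a contradiction. ∎

## 5. Case Studies

We bound the rank in two standard models. Throughout this section, Assumptions 1–3 hold and $\delta=(\varepsilon/100)^{2d+4}$.

### 5.1 Games on Unknown Dense Networks

Let
$$J_i(a)=c_i(a^i,y^i(a)),\qquad y^i(a)=\frac1N\sum_{j\ne i}W_{ij}a^j.\tag{15}$$
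Here the $W_{ij}\in\mathbb R^{d\times d}$ have operator norm at most one, and each $c_i:A_i\times\mathbb R^d\to\mathbb R$ is continuous and 1-Lipschitz in its second argument. The network may be directed, weighted and signed. Every player may have its own cost function and its own local aggregate.

**Corollary 2.** *Every game (15) satisfies $\mathrm{rank}_\delta\Gamma\le(1+4/\delta)^{4d/\delta^2}$. If $c_i(b,y)=f_i(b)+(b,y)$, then $\mathrm{rank}_\delta\Gamma\le1+d/\delta^2$. Hence one payoff-based algorithm with a random schedule achieves (1) in all games (15), in a number of rounds that depends only on $\varepsilon$ and $d$.*

*Proof.* We use spectral truncation, in the spirit of Frieze and Kannan (1999). The matrix of the map $a\mapsto y(a)$ has squared Frobenius norm at most $d$. Its $(k+1)$th singular value is thus at most $\sqrt{d/(k+1)}$. In the norm $\|\cdot\|/\sqrt N$, both $a$ and $y(a)$ lie in the unit ball. So all $y(a)$ are within $\sqrt{d/(k+1)}$ of the unit ball of one subspace of dimension at most $k$.

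In the linear case, take $k=\lfloor d/\delta^2\rfloor$ and add one dimension for $[f_i]_{i=1}^N$. In general, take $k=\lfloor4d/\delta^2\rfloor$ and cover that unit ball by $(1+4/\delta)^k$ balls of radius $\delta/2$. Each $U(a)$ is then within $\delta$ of $[c_i(\cdot,\bar y^i)]_{i=1}^N$ for one of the centers $\bar y$. Theorem 1 now applies. ∎

For fixed $d$, the resulting time is exponential in a power of $1/\varepsilon$ in the linear case, and doubly exponential in general.

### 5.2 Electricity Markets with an Unknown Price Function

Let $a^i$ be the consumption of user $i$ over $d$ periods, and let
$$J_i(a)=f_i(a^i)+\big(P(a),h_i(a^i)\big).\tag{16}$$
Here $f_i$ and $h_i$ are continuous and $\|h_i\|\le1$. The price vector $P:A\to\mathbb R^d$ satisfies $\|P(a)-P(\bar a)\|\le\Delta(a,\bar a)$. It need not be monotone, and it need not be a function of total demand.

**Corollary 3.** *If $N\ge1/\delta$, every game (16) has $\delta$-rank at most $d+1$, and the algorithm achieves (1) within $(100/\varepsilon)^{C'd^3}$ rounds for an absolute constant $C'$. For every $N$, the $\delta$-rank is at most $(3/\delta)^{d+1}$, so a larger time bound independent of $N$ holds without this restriction.*

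*Proof.* Uniformly in $b$, the value $J_i(b,a^{-i})$ is within $1/N$ of $f_i(b)+(P(a),h_i(b))$. The profile of these functions is affine in $P(a)\in\mathbb R^d$, so it lies in a subspace of dimension at most $d+1$. For $N<1/\delta$, use Lemma 1(a). Then apply Theorem 1. ∎

After normalization, (16) includes the quadratic market of Tatarenko and Kamgarpour (2016) with uniformly bounded data. Their semidefiniteness condition on the game matrix is no longer needed. Convexity of each cost in the user's own consumption suffices.

## 6. Conclusion

In Lipschitz convex games with small influence, a bound on the approximate rank gives a payoff-based learning time that is independent of the number of players, with no monotonicity or symmetry. For a family of aggregators, such a time exists exactly when the sets of aggregates are uniformly totally bounded.

The constants in our algorithm are far too large for practical use, and two quantitative questions remain open. At a fixed small accuracy, the logarithm of the optimal worst-case time lies between $r$ and $r^2\log r$, up to constant factors. We also do not know whether a time polylogarithmic in $N$ suffices for a guarantee at a prescribed round without shared randomness.
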